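# Robust Data-Enabled Predictive Control from Random Experiments of Minimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust data-enabled predictive control (DeePC) when the data come from the shortest experiment that can be persistently exciting. The input Hankel matrix is then square, and performance bounds depend on its smallest singular value. For every $m$-channel input of this length and of amplitude at most one, we prove that this singular value is at least $\delta^{2m/(m+1)}$ divided by a polynomial in the data length. Here $\delta$ is the distance to the nearest signal that is not persistently exciting. The exponent is optimal for every $m$. It follows that inputs with independent, bounded entries of bounded density have an inverse polynomial singular value with high probability, with a degree that does not depend on $m$. For controllable and observable linear systems with bounded output errors, and a sufficiently large radius and slack penalty, we then bound the open-loop suboptimality of robust DeePC in the disturbance-free cost. The bound is the regularization weight times a polynomial in the horizon and in the size of the optimal trajectory.

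## I. Introduction

Direct data-driven control replaces a parametric model by a matrix of recorded trajectories. The fundamental lemma [1] justifies this for controllable linear time-invariant (LTI) systems: if the input is persistently exciting, every trajectory is a combination $g$ of the columns of a Hankel matrix. The DeePC algorithm [2] optimizes over $g$.

With noisy data, the size of $g$ matters as well. Coulson, Lygeros, and Dörfler [3] showed that robustness over a Wasserstein ball is paid for by a norm of $g$. Their case study uses a uniformly random input with four channels and 214 samples, the fewest that persistency of excitation allows. The excitation condition then says that a $172\times172$ random block Hankel matrix is invertible. This holds almost surely, but it leaves room for an exponentially large inverse, in which case the regularizer could overwhelm the control objective. We ask whether the price of robustness for such an experiment is polynomial or exponential in the horizon.

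Several lines of work are related. Quantitative fundamental lemmas [4], [5] take a bound on the smallest singular value as a hypothesis, and specially designed inputs satisfy it [6], [7]. For random inputs, concentration bounds need many more columns than rows [8]–[10]. Bounds for the related block Krylov matrices [11], [12] deteriorate exponentially with the depth. Scalar random Toeplitz matrices are studied in [13]. For scalar Hankel matrices, Rump [14] showed that the nearest singular matrix can be taken to be Hankel. Together with tube estimates [15], [16], this yields polynomial bounds for one Gaussian input. To our knowledge, no polynomial bound was available for two or more inputs.

We follow the principle of [15], [16] that a random point is rarely close to an algebraic hypersurface. This controls Hankel perturbations only. A scalar Hankel matrix is symmetric, which allows one to pass to arbitrary perturbations. With several inputs the symmetry is lost, and we show that Rump's conclusion fails by a superpolynomial factor. We replace symmetry by a determinant identity.

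*Contributions:* We determine the optimal exponent relating the smallest singular value of a square input Hankel matrix to the distance from loss of excitation. We deduce that minimal-length inputs with independent, bounded entries of bounded density are polynomially well conditioned, jointly in the depth and the number of inputs. As a consequence, we obtain an open-loop performance bound for the algorithm of [3].

*Organization:* Section II formulates the problem, and Section III collects preliminaries. Section IV states the results and proves the bounds. Section V gives the example showing that the exponent is optimal. Section VI concludes.

*Notation:* Time starts at zero. We write $\mathrm{col}(\cdot)$ for stacking, $e_i$ for coordinate vectors, and $\mathrm{adj}$ for the adjugate. Transposes involve no conjugation. A vector $g$ is identified with the polynomial $g(s)=\sum_j g_js^j$. Hats mark measured data and bars mark their disturbance-free counterparts.

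## II. Problem Statement

Consider the unknown system
$$
x(t+1)=Ax(t)+Bu(t)+Ev(t),\qquad y(t)=Cx(t)+Du(t)+Fv(t), \tag{1}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, and disturbance $v$. We assume that $(A,B)$ is controllable and that $(A,C)$ is observable with lag $\ell$. A trajectory with $v=0$ is called *nominal*.

For $u\in\mathbb R^{mT}$, let $\mathscr H_L(u)$ be the matrix with blocks $u(k+j)$, $0\le k<L$, $0\le j\le T-L$. The signal is *persistently exciting* (PE) of order $L$ if this matrix has full row rank. Throughout, $T$ is the smallest length for which this is possible:
$$
T=(m+1)L-1,\qquad N=mL .
$$
Thus $\mathscr H_L(u)$ is $N\times N$ and $N\le T$. We measure excitation in two ways:
$$
\sigma(u)=\sigma_{\min}(\mathscr H_L(u)),\qquad
\delta(u)=\min\{\|\Delta\|_\infty : \Delta\in\mathbb R^{mT},\ u+\Delta\text{ is not PE of order }L\}.
$$
Taking $\Delta=-u$ shows that $\delta(u)\le\|u\|_\infty$.

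The quantity $\sigma$ controls the size of $g$, whereas $\delta$ is the one that randomness controls directly. Our task is to bound $\sigma$ from below in terms of $\delta$ without a loss that is exponential in $L$.

## III. Preliminaries

### A. Robust DeePC

Let $T_{\rm ini}\ge\ell$, $L_0=T_{\rm ini}+T_{\rm f}$, and $L=L_0+n$. Split $\mathscr H_{L_0}(\hat u)$ into its first $T_{\rm ini}$ block rows $\widehat U_{\rm p}$ and its last $T_{\rm f}$ block rows $\widehat U_{\rm f}$. Split $\mathscr H_{L_0}(\hat y)$ in the same way. Let $(\hat u_{\rm ini},\hat y_{\rm ini})$ be the latest $T_{\rm ini}$ measurements.

The cost is $f_1(u)+f_2(y)$, where both terms are convex and $f_2$ is $\lambda_2$-Lipschitz in the 1-norm. With the $\infty$-norm in the Wasserstein metric, radius $\epsilon$, and $\lambda_{\rm ini}\ge\lambda_2$, the robust algorithm of [3] minimizes
$$
V(g)=f_1(\widehat U_{\rm f}g)+f_2(\widehat Y_{\rm f}g)+\lambda_{\rm ini}\|\widehat Y_{\rm p}g-\hat y_{\rm ini}\|_1+\epsilon\lambda_{\rm ini}(1+\|g\|_1) \tag{2}
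$$
subject to $\widehat U_{\rm p}g=\hat u_{\rm ini}$ and $\widehat U_{\rm f}g\in\mathcal U$.

Let $\bar y$ and $\bar y_{\rm ini}$ be the nominal outputs with the same inputs and initial states as $\hat y$ and $\hat y_{\rm ini}$. For a future input $u$, let $\eta(u)$ be the nominal input/output trajectory of length $L_0$ that extends $(\hat u_{\rm ini},\bar y_{\rm ini})$. Let $J(u)$ be the cost of its future part.

Finally, let $\kappa$ be the least number such that $\|y_{\rm f}\|_1\le\kappa\|y_{\rm p}\|_1$ for the past and future outputs of every nominal trajectory with zero input. It is finite because $T_{\rm ini}\ge\ell$.

### B. Generating Function of the Inverse

Let $u$ be PE of order $L$ and $H=\mathscr H_L(u)$. Define
$$
\phi(z)=\mathrm{col}(1,z,\dots,z^{N-1}),\qquad \Psi(w)=\mathrm{col}(I_m,wI_m,\dots,w^{L-1}I_m),
$$
$$
K(z,w)=\phi(z)^TH^{-1}\Psi(w)\in\mathbb C^{1\times m}.
$$
Each entry $K_i(z,w)$ has degree less than $L$ in $w$. Parseval's identity gives
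$$
1/\sigma(u)\le\|H^{-1}\|_F\le\sqrt m\,\max_{i,\ |z|=|w|=1}|K_i(z,w)|. \tag{3}
$$

Set $u(t)=0$ for $t\ge T$ and fix $z\neq0$. For a scalar polynomial $f(s)$, define the vectors
$$
\mathcal M[f]=\sum_jf_ju(j),\qquad \mathcal C[f]=\sum_{r\ge0}z^{-r-1}\mathcal M[s^rf].
$$
Both sums are finite. Applied entrywise to a row of $m$ polynomials, these maps give $m\times m$ matrices. For every scalar polynomial $\theta$ of degree less than $L$,
$$
\mathcal C[(z-s)f]=\mathcal M[f],\qquad \mathcal M[\theta K(\cdot,w)]=\theta(w)I_m. \tag{4}
$$
The first identity is a telescoping sum. For $\theta=s^k$, the second is block row $k$ of $HH^{-1}\Psi(w)=\Psi(w)$.

## IV. Main Results

Our first result is deterministic. It compares the two measures of excitation.

**Theorem 4.1 (Distance to Loss of Excitation):** For all $m,L\ge1$ and every signal $u$ of minimal length with $\|u\|_\infty\le1$,
$$
\frac{\delta(u)^{2m/(m+1)}}{108\,m\,T^{3/2}}\ \le\ \sigma(u)\ \le\ N\delta(u).
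$$

The exponent is one for a single input, in agreement with [14], and stays below two for all $m$. It cannot be lowered.

**Theorem 4.2 (Optimality of the Exponent):** Fix $m$. For every sufficiently large integer $k$ and $L=k^3$, there is a signal of minimal length with $\|u\|_\infty\le1$ and
$$
\delta(u)\ge\frac{e^{-(m+1)k}}{4mT},\qquad \sigma(u)\le c\,k^{3/2}e^{-2mk},
$$
where $c$ depends only on $m$. Hence the lower bound in Theorem 4.1 fails for every smaller exponent, whichever polynomial in $T$ is used in the denominator.

We next turn to random experiments.

**Theorem 4.3 (Random Inputs of Minimal Length):** Let the entries of $u\in[-1,1]^{mT}$ be independent, with densities bounded by $\rho$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,
$$
\delta(u)\ge\delta_\beta:=\frac{\beta}{17\rho T^2\log(eT/\beta)},\qquad 
\sigma(u)\ge\frac{\delta_\beta^{2m/(m+1)}}{108\,m\,T^{3/2}} .
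$$
In particular, $1/\sigma(u)\le c\,m\rho^2\beta^{-2}T^{11/2}\log^2(eT/\beta)$ on this event, with an absolute constant $c$.

Let $d$ be the size of the largest Jordan block of $A$ with eigenvalue on the unit circle, and set $d=0$ if there is none.

**Theorem 4.4 (Polynomial Price of Robustness):** Let $L=T_{\rm ini}+T_{\rm f}+n$, let $\hat u$ be as in Theorem 4.3, and set
$$
\Gamma=c\,\rho^2\beta^{-2}T^{6+d}\log^2(eT/\beta).
$$
There is a constant $c$, depending only on $(A,B,C,D)$, for which the following statements hold with probability at least $1-\beta$.

1. Every nominal trajectory $\eta$ of length $L_0$ equals $\mathrm{col}(\mathscr H_{L_0}(\hat u),\mathscr H_{L_0}(\bar y))\,g$ for some $g$ with $\|g\|_1\le\Gamma\|\eta\|_2$.
2. Suppose that the entries of $\hat y-\bar y$ and $\hat y_{\rm ini}-\bar y_{\rm ini}$ have magnitude at most $\bar e$, that $\epsilon\ge pL_0\bar e$, and that $\lambda_{\rm ini}\ge\lambda_2\max\{1,\kappa\}$. Then every minimizer $g^\star$ of (2) satisfies, for all $u\in\mathcal U$,
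$$
J(\widehat U_{\rm f}g^\star)\le V(g^\star)\le J(u)+2\epsilon\lambda_{\rm ini}\big(1+\Gamma\|\eta(u)\|_2\big).
$$

**Remark 4.1:** The entries in Theorem 4.3 need not be centered or identically distributed. After rescaling, the theorem covers any fixed bounded signal plus an independent uniform dither of inverse polynomial width. The singular value bound also holds for longer experiments, with $T$ still denoting the minimal length, since adding columns cannot decrease the $N$-th singular value. Binary inputs without dither are not covered. •

**Remark 4.2:** If $A$ has spectral radius at most one, then $\kappa$ and the gain from $\|v\|_\infty$ to $\bar e$ grow polynomially in $T$. In that case no factor in Theorem 4.4 is exponential in the horizon. For spectral radius above one, these two quantities can grow exponentially, although $\Gamma$ does not. The quadcopter of [3] is of the first kind, with $m=4$, $L=43$, and $d=4$. Our bounds are too conservative to tune $\epsilon$ at that size, and we do not claim that the powers of $T$ are optimal. •

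The proof of Theorem 4.1 uses two lemmas. The first tests $H$ against two sinusoids, in the manner of structured singular value analysis [17].

**Lemma 4.1:** Let $u$ be PE of order $L$ and $\delta=\delta(u)$. For all $|z|=|w|=1$ and all $i,l$,
$$
|K_i(z,w)|\,|K_l(w,z)|\le36/\delta^2 .
$$

*Proof:* If $g$ is real and $\Delta(t)=\mathrm{Re}(bw^t)e_i$, then
$$
\mathscr H_L(\Delta)g=\mathrm{Re}\big(b\,g(w)\Psi(w)e_i\big).
$$
For $b_1,b_2\in\mathbb C$, put
$$
g_1=H^{-1}\mathrm{Re}(b_1\Psi(w)e_i),\qquad g_2=H^{-1}\mathrm{Re}(b_2\Psi(z)e_l),\qquad g=g_1+g_2 .
$$
If $g_1(w)\ne0$, subtracting $\mathrm{Re}(b_1w^t/g_1(w))e_i$ from $u(t)$ makes $g_1$ a null vector. The same argument applies to $g_2$. Hence
$$
|g_1(w)|\le|b_1|/\delta,\qquad |g_2(z)|\le|b_2|/\delta. \tag{5}
$$
If $g(w)g(z)\ne0$, subtracting $\mathrm{Re}(b_1w^t/g(w))e_i+\mathrm{Re}(b_2z^t/g(z))e_l$ makes $g$ a null vector. Hence
$$
\delta\le|b_1|/|g(w)|+|b_2|/|g(z)|. \tag{6}
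$$

Let $\alpha_1=|K_i(z,w)|$ and $\alpha_2=|K_l(w,z)|$, and suppose that $\sqrt{\alpha_1\alpha_2}>6/\delta$. Take $|b_1|=\sqrt{\alpha_2}$ and $|b_2|=\sqrt{\alpha_1}$. Writing $*$ for complex conjugation, we have
$$
2g_1(z)=b_1K_i(z,w)+b_1^*K_i(z,w^*).
$$
Some phase of $b_1$ therefore gives $|g_1(z)|\ge|b_1|\alpha_1/2>3|b_2|/\delta$. Likewise, some phase of $b_2$ gives $|g_2(w)|>3|b_1|/\delta$. By (5), $|g(z)|>2|b_2|/\delta$ and $|g(w)|>2|b_1|/\delta$. This contradicts (6). ∎

For one input, $K(z,w)=K(w,z)$, so Lemma 4.1 bounds $K$. For several inputs, one factor may be very large and the other very small. Identity (7) below is our substitute for symmetry. It is a form of the duality between the two types of Hermite–Padé polynomials [18], [19], and we prove it directly. Identity (8) allows us to estimate it using only the products in Lemma 4.1.

**Lemma 4.2:** Let $u$ be PE of order $L$, $z\neq0$, and $Q=I_m-(z-w)\,\mathcal C[K(\cdot,w)]$. Then
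$$
K(w,z)=K(z,w)\,\mathrm{adj}\,Q. \tag{7}
$$
Moreover, for every scalar polynomial $\theta$ of degree less than $L$,
$$
\theta(z)\,Q=\theta(w)I_m-(z-w)\,\mathcal C[\theta K(\cdot,w)]. \tag{8}
$$

*Proof:* Write $\theta(z)-\theta(s)=(z-s)\tilde\theta(s)$. By (4),
$$
\theta(z)\,\mathcal C[K(\cdot,w)]-\mathcal C[\theta K(\cdot,w)]=\mathcal M[\tilde\theta K(\cdot,w)]=\tilde\theta(w)I_m .
$$
Multiplying by $z-w$ and rearranging gives (8).

Both sides of (7) are polynomials in $w$. We may thus take $w\neq z$ so close to $z$ that $Q$ is invertible. Identify $\vartheta\in\mathbb C^N$ with the vector polynomial $\vartheta(s)=\Psi(s)^T\vartheta$, so that $\vartheta^THg=\sum_i\mathcal M[\vartheta_ig]_i$. Define two linear maps on $\mathbb C^N$ by
$$
(W_1\vartheta)(s)=\frac{(s-z)\vartheta(s)-(w-z)\vartheta(w)}{s-w},\qquad
(W_2g)(s)=\frac{(s-w)g(s)-(z-w)g(z)}{s-z}.
$$
Both are triangular with unit diagonal. Evaluating at $s=z$ and $s=w$, respectively, gives
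$$
W_1^T\Psi(z)=\Psi(w),\qquad \phi(w)^TW_2=\phi(z)^T .
$$

If $g=(s-z)\tilde g$, then $W_2g=(s-w)\tilde g$ and $\mathcal C[g]=-\mathcal M[\tilde g]$. Therefore
$$
(W_1\vartheta)^THW_2g=\vartheta^THg-(z-w)\vartheta(w)^T\mathcal C[g].
$$
Let $\Xi$ be the $m\times N$ matrix of $\mathcal C$, and put $H'=H-(z-w)\Psi(w)\Xi$. We have shown that $W_1^THW_2$ and $H'$ agree on the kernel of $\phi(z)^T$. Their rows thus differ by multiples of $\phi(z)^T$, and
$$
\det\begin{pmatrix}H&\Psi(z)e_l\\ \phi(w)^T&0\end{pmatrix}
=\det\begin{pmatrix}W_1^THW_2&\Psi(w)e_l\\ \phi(z)^T&0\end{pmatrix}
=\det\begin{pmatrix}H'&\Psi(w)e_l\\ \phi(z)^T&0\end{pmatrix}.
$$
The left side equals $-\det H\cdot K_l(w,z)$. Since $Q=I_m-(z-w)\Xi H^{-1}\Psi(w)$, we have
$$
\det H'=\det H\det Q,\qquad H'^{-1}\Psi(w)=H^{-1}\Psi(w)Q^{-1}.
$$
The right side therefore equals $-\det H\det Q\cdot K(z,w)Q^{-1}e_l$, which proves (7). ∎

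*Proof* **(Theorem 4.1):** If $u+\Delta$ is not PE, then $\sigma(u)\le\|\mathscr H_L(\Delta)\|_F\le N\|\Delta\|_\infty$. This gives the upper bound.

For the lower bound, assume $\delta=\delta(u)>0$ and put $R=36/\delta^2\ge1$. Fix $|z|=|w|=1$ and an index $l$. Since $\|u\|_\infty\le1$, every polynomial $f$ satisfies
$$
\|\mathcal C[f]\|_\infty\le T\sum_{j<T}|f_j|\le T^{3/2}\max_{|s|=1}|f(s)|. \tag{9}
$$

Choose $\theta(s)=K_l(w,s)$, which has degree less than $L$, and put $\alpha=\theta(z)=K_l(w,z)$. By Lemma 4.1, the entries of $\theta(s)K(s,w)$ are bounded by $R$ on the unit circle, and $|\theta(w)|\le\sqrt R\le R$. In particular, the entries of $\alpha K(z,w)$ are bounded by $R$. By (8) and (9), those of $\alpha Q$ are bounded by $3T^{3/2}R$.

By (7) and cofactor expansion, $\alpha$ is the determinant of $Q$ with row $l$ replaced by $K(z,w)$. Multiply every row by $\alpha$ and apply Hadamard's inequality:
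$$
|\alpha|^{m+1}\le m^{m/2}\,(3T^{3/2})^{m-1}R^m .
$$
Hence $|K_l(w,z)|\le108\sqrt m\,T^{3/2}\delta^{-2m/(m+1)}$, and (3) completes the proof. ∎

For Theorem 4.3 we use the Hadamard representation of subharmonic functions [20, Ch. 4]. Let $h\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $h(x)\le L\log(1+|x|)+O(1)$. Then there is a positive measure $\mu$ of mass at most $L$ such that, whenever $h(x)>-\infty$,
$$
h(x')-h(x)=\int\log\frac{|x'-\zeta|}{|x-\zeta|}\,d\mu(\zeta). \tag{10}
$$

*Proof* **(Theorem 4.3):** The polynomial $P(u)=\det\mathscr H_L(u)$ has degree at most $L$ in each of its $mT$ variables. It is nonzero, because the signal whose only nonzero samples are $u(iL-1)=e_i$, $1\le i\le m$, gives a permutation matrix. Thus $P(u)\ne0$ almost surely.

Fix $r>0$. Let $P_j(u)$ be the maximum of $|P(u+\Delta)|$ over complex $\Delta$ supported on the first $j$ coordinates with $\|\Delta\|_\infty\le r$. Condition on all coordinates of $u$ except the $j$-th, which we call $x$. As a function of $x$, $P_{j-1}$ is the norm of a polynomial of degree at most $L$ with values in a normed space. So $h=\log P_{j-1}$ is subharmonic, and (10) gives
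$$
0\le\log\frac{P_j}{P_{j-1}}\le\int\log\Big(1+\frac r{|x-\zeta|}\Big)d\mu(\zeta).
$$
Put $b=2\rho r$. Since $\mathbb P\{|x-\zeta|\le t\}\le2\rho t$, the expectation of the integrand is at most
$$
\int_0^1\log(1+b/t)\,dt\le b\big(1+\log(1+1/b)\big).
$$
Summing over $j$ and using $mTL\le T^2$ yields
$$
\mathbb E\log\frac{P_{mT}(u)}{|P(u)|}\le T^2b\big(1+\log(1+1/b)\big). \tag{11}
$$

Suppose that $\delta(u)\le r/e$, with the minimum attained at $\Delta$. The polynomial $\tau\mapsto P(u+\tau\Delta)$ vanishes at $1$ and is bounded by $P_{mT}(u)$ for $|\tau|\le e$. By Jensen's formula, the logarithm on the left of (11) is at least one. By Markov's inequality, the right side of (11) thus bounds $\mathbb P\{\delta(u)\le r/e\}$.

Let $\Lambda=\log(eT/\beta)$ and choose $b=\beta/(3T^2\Lambda)$. Then
$$
1+\log(1+1/b)\le1+\log4+3(\Lambda-1)\le3\Lambda,
$$
so this probability is at most $\beta$. Finally, $r/e=\beta/(6e\rho T^2\Lambda)\ge\delta_\beta$. The bounds on $\sigma$ follow from Theorem 4.1 and $\delta_\beta\le1$. ∎

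The next proof uses the annihilating-polynomial argument of [4], [5], with a two-sided inverse to accommodate unstable modes. Its second part is the usual comparison of robust and realized costs, as in [21].

*Proof* **(Theorem 4.4):** Constants $c$ depend only on $(A,B,C,D)$. Let $S$ be the forward shift and $\chi$ the minimal polynomial of $A$. Define the matrix polynomial $X$ by
$$
\chi(z)I=(zI-A)X(z)=X(z)(zI-A).
$$
Every nominal state trajectory satisfies $\chi(S)x=X(S)Bu$.

Let $(x,u)$ be the state and input of $\eta$. By observability, $x(0)$ and $x(L_0)$ have norm at most $c\|\eta\|_2$. By controllability, $(x,u)$ extends to a nominal trajectory on $\mathbb Z$ that is supported in $[-n,L_0+n]$ and has $\|u\|_2\le c\|\eta\|_2$.

Expand $1/\chi(z)=\sum_{j\in\mathbb Z}G_jz^{-j}$ in an annulus just outside the unit circle. By partial fractions, $G_j$ decays exponentially as $j\to-\infty$, grows at most polynomially as $j\to\infty$, and satisfies $\sum_{|j|\le2L}|G_j|\le cL^d$. The convolution $\nu=G*u$ then obeys
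$$
\chi(S)\nu=u,\qquad \|\nu_{[0,L-1]}\|_2\le cL^d\|\eta\|_2 .
$$
The sequence $X(S)B\nu-x$ is a free motion of $A$ on $\mathbb Z$. Its component with eigenvalues outside the closed unit disk vanishes, because its forward growth is at most polynomial. The remaining component vanishes because it decays exponentially backward in time. Hence $X(S)B\nu=x$.

Put $\gamma=\mathscr H_L(\hat u)^{-1}\nu_{[0,L-1]}$ and $g(s)=\chi(s)\gamma(s)$, regarded as a vector of length $N+n=T-L_0+1$. Let $\bar x$ be the nominal state of the experiment. Then
$$
(g(S)\hat u)(t)=u(t)\quad(0\le t<L_0),\qquad (g(S)\bar x)(0)=(X(S)B\nu)(0)=x(0).
$$
So $g$ reproduces the input and the initial state of $\eta$, and hence $\eta$ itself. Moreover,
$$
\|g\|_1\le c\sqrt T\,L^d\|\eta\|_2/\sigma(\hat u).
$$
Theorem 4.3 now gives the first statement.

For the second, let $\bar V(g)$ be the first three terms of (2), evaluated with $\bar y$ and $\bar y_{\rm ini}$. The assumptions give
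$$
\bar V(g)\le V(g)\le\bar V(g)+2\epsilon\lambda_{\rm ini}(1+\|g\|_1).
$$
For feasible $g$, the nominal trajectory generated by $g$ differs from $\eta(\widehat U_{\rm f}g)$ by a trajectory with zero input. Since $\lambda_{\rm ini}\ge\lambda_2\kappa$, this implies $J(\widehat U_{\rm f}g)\le\bar V(g)$, which proves the left inequality. For the right one, compare $g^\star$ with the vector $g$ that represents $\eta(u)$ in the first statement. That vector is feasible and has $\bar V(g)=J(u)$. ∎

## V. Example

We prove Theorem 4.2 with a train of pulses, one per channel, each dispersed by a different all-pass filter. The analysis uses scalar Wiener–Hopf factorization. Norms are taken in $L^2$ of the unit circle with normalized measure, and constants $c$ depend only on $m$. The *spectrum* of a function is the set of indices of its nonzero Laurent coefficients.

*Proof* **(Theorem 4.2):** Let $L=k^3$ and $\varphi(z)=e^{k(1/z-z)}$. This function has real coefficients and modulus one on the circle. For $1\le i\le m$, let $u_i(t)$ be the coefficient of $z^t$ in $z^{iL-1}\varphi^i$. Then $\|u\|_\infty\le1$.

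Associate with $\vartheta\in\mathbb C^N$ the functions $q_i=z^{iL-1}\vartheta_i(1/z)$, which have spectrum in $[(i-1)L,iL)$. The entries of $\vartheta^T\mathscr H_L(u)$ are the coefficients of $\sum_{i=1}^m\varphi^iq_i$ with indices in $[0,N)$.

*Upper bound on $\sigma$.* Let $r=1-1/k$ and $q(z)=e^{-mk/z}/(z-r)$, which has negative spectrum. Integrating over the arc $|z+1|\le1/k$ gives $\|q\|\ge e^{mk}/(c\sqrt k)$. On the other hand,
$$
\varphi^mq=\frac{e^{-mkz}}{z-r}.
$$
The part of this function with negative spectrum is $e^{-mkr}/(z-r)$, of norm at most $cke^{-mk}$.

Truncate $q$ to the indices $[-L,-1]$. By Cauchy's estimate on $|z|=1-1/(2k)$, this changes it by at most $e^{ck-k^2/2}$ in norm. Take $q_m$ to be $z^N$ times the truncation, and set the other $q_i$ to zero. For large $k$ we obtain $\sigma(u)\le ck^{3/2}e^{-2mk}$.

*Lower bound on $\delta$.* Let $\Delta$ attain $\delta=\delta(u)\le1$, and let $\vartheta\neq0$ be a left null vector of $\mathscr H_L(u+\Delta)$. The perturbation adds $z^{1-iL}\sum_t\Delta_i(t)z^t$ to $\varphi^i$, and this term has modulus at most $T\delta$.

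Put $\psi_i=\varphi^i$ for $0\le i\le m$ and $\psi_{m+1}=1$. Since $\vartheta$ is a null vector, there are $q_0$ with negative spectrum and $q_{m+1}$ with spectrum in $[N,\infty)$ such that
$$
f:=\sum_{i=0}^{m+1}\psi_iq_i\qquad\text{satisfies}\qquad |f|\le T\delta\sum_{i=1}^m|q_i|\quad\text{pointwise}. \tag{12}
$$
By orthogonality, $\|q_0\|$ and $\|q_{m+1}\|$ are at most $(1+T)\sum_{i=1}^m\|q_i\|$.

Let $a_j=1$ for $0\le j<m$ and $a_m=-m$, so that $\psi_{j+1}=\varphi^{a_j}\psi_j$. With $\Pi_+$ the orthogonal projection onto nonnegative spectrum, define
$$
\mu_j=z^{jL}\psi_{j+1}e^{a_jkz}=z^{jL}\psi_je^{a_jk/z},\qquad \Pi_jf=\mu_j\,\Pi_+(f/\mu_j).
$$
The two expressions for $\mu_j$ show that $\Pi_j$ fixes $\psi_{j+1}q_{j+1}$ and annihilates $\psi_jq_j$.

For any other index $i$, the function $\psi_iq_i/\mu_j$ is the product of $z^{-jL}q_i$ and a factor $e^{bz+b'/z}$ with $|b|,|b'|\le ck$. The spectrum of $z^{-jL}q_i$ lies in $[L,\infty)$ if $i>j+1$, and in $(-\infty,-L)$ if $i<j$. Cauchy's estimate on the circles of radii $e^{\pm1}$ bounds the $t$-th coefficient of the factor by $e^{ck-|t|}$. Hence
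$$
\Big\|\Pi_jf-\sum_{i>j}\psi_iq_i\Big\|\le e^{ck-L}\sum_{i=1}^m\|q_i\| . \tag{13}
$$

Now introduce the weight $\omega=e^{(m-1)k\,\mathrm{Re}(z)/2}$. For every $j$,
$$
\omega|\mu_j|=e^{\pm(m+1)k\,\mathrm{Re}(z)/2},\qquad\text{so}\qquad \|\omega\Pi_jf\|\le e^{(m+1)k}\|\omega f\|.
$$
By (13), $\psi_iq_i$ equals $(\Pi_{i-1}-\Pi_i)f$ up to twice the error stated there. Let $\Sigma=\sum_{i=1}^m\|\omega q_i\|>0$. Summing over $i$, using (12), and enlarging $c$ gives
$$
\Sigma\le\big(2mT\delta\,e^{(m+1)k}+e^{ck-L}\big)\Sigma .
$$
For large $k$ we have $e^{ck-L}\le1/2$, and therefore $\delta\ge e^{-(m+1)k}/(4mT)$.

Since $T$ is polynomial in $k$, a bound $\sigma\ge\delta^a/\mathrm{poly}(T)$ with $a>0$ requires $a(m+1)\ge2m$. ∎

For $m\ge2$, these signals have $\delta/\sigma\ge e^{(m-1)L^{1/3}}/\mathrm{poly}(L)$. Their Hankel matrices are thus far closer to a singular matrix than to any singular block Hankel matrix.

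## VI. Conclusion

We examined the price of robustness in DeePC when the experiment is random and as short as persistency of excitation permits. Up to polynomial factors, the smallest singular value of the input Hankel matrix is bounded below by the distance to loss of excitation raised to the optimal power $2m/(m+1)$. For inputs with independent, bounded entries of bounded density, this gives polynomial conditioning and a polynomial bound on the Wasserstein regularizer. Questions for future work include the sharp power of $T$, binary inputs without dither, and data collected in several experiments.
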